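\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\title{\bfseries\Large Adaptive Sensitivity Trimming \\ via a Single Chain of Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\maketitle

\begin{abstract}
\noindent We give a simpler proof of the theorem of Alpay and Alpay that \emph{Adaptive Deterministic Uniform-Weight Trimming (ADUWT)} returns a $(1\pm\eps)$-coreset. The algorithm, assumptions and constants are unchanged. The proof is one chain of three inequalities, one for each assumption, and the coreset loss is the geometric mean of its two middle terms. The same chain identifies (i) all valid uniform weights and (ii) the weight with the least worst-case error, which corrects a secondary claim of the original paper.
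\end{abstract}

\section{Introduction}

A \emph{coreset} replaces a dataset by a weighted subset on which every hypothesis has nearly the same loss. The standard construction samples points at random according to their \emph{sensitivities} \cite{LS10,FL11}. Alpay and Alpay \cite{AA25} study a deterministic alternative, \textbf{ADUWT}. It discards points whose sensitivity bounds have sum $T\le 2\eps/(1+\eps)$ and gives every remaining point the weight $\sqrt{(1-\eps^2)/(1-T)}$. Their main result \cite[Thm.~3.2]{AA25} is that this always produces a $(1\pm\eps)$-coreset.

Their proof, the only earlier one we know, first bounds the retained loss and then makes two separate estimates involving the square root, one for each side of the guarantee. It is already short, so the saving is modest in absolute terms. We keep the first step, proving it in place, and remove both estimates. For this we use the fact that the weight is a geometric mean, which Alpay and Alpay record in a later statement \cite[Thm.~3.4]{AA25} but do not use to prove the guarantee.

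\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*), topsep=2pt, itemsep=0pt]
  \item \textbf{Simpler proof.} A derivation of the full guarantee from the definitions, by a single chain that contains no radical (Thm.~\ref{thm:main}).
  \item \textbf{By-products.} The exact range of valid uniform weights (Prop.~\ref{prop:range}) and a corrected minimax weight (Prop.~\ref{prop:minimax}). Neither is needed for (i).
\end{enumerate}

\section{Preliminaries: Losses and Coresets}

\begin{definition}[Empirical risk]
An \emph{instance} consists of points $z_1,\dots,z_n$, a set $\cF$ of hypotheses, and real losses $\ell(f;z_i)\ge0$. For $A\subseteq[n]$ write $L_A(f)\coloneqq\sum_{i\in A}\ell(f;z_i)$, and put $L\coloneqq L_{[n]}$.
\end{definition}

\begin{definition}[Coreset]
A set $S\subseteq[n]$ with uniform weight $\beta\ge0$ is a \emph{$(1\pm\eps)$-coreset} if every $f\in\cF$ satisfies $(1-\eps)L(f)\le\beta L_S(f)\le(1+\eps)L(f)$.
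\end{definition}

\begin{definition}[Sensitivity \cite{LS10}]
The \emph{sensitivity} $s_i$ is the least nonnegative number such that $\ell(f;z_i)\le s_iL(f)$ for all $f\in\cF$.
\end{definition}

All losses vanish when $L(f)=0$. Hence $s_i$ is, as in \cite{AA25}, the supremum of $\ell(f;z_i)/L(f)$ over those $f$ with $L(f)>0$, and is zero if there are none.

\section{Adaptive Trimming in One Chain}

Alg.~\ref{alg:aduwt} restates the construction. Its weight is well defined, since $T\le 2\eps/(1+\eps)<1$.

\begin{algorithm}[ht]
\caption{ADUWT (Alpay and Alpay \cite{AA25})}
\label{alg:aduwt}
\begin{algorithmic}[1]
\Require An instance, a number $\eps\in(0,1)$, and bounds $\bar s_i\ge s_i$ for $i\in[n]$.
\State \textbf{Sort:} List the indices in nondecreasing order of $\bar s_i$.
\State \textbf{Trim:} Let $U$ be the longest prefix, possibly empty, whose sum $T\coloneqq\sum_{i\in U}\bar s_i$ satisfies $(1+\eps)T\le2\eps$.
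\State \Return $S\coloneqq[n]\setminus U$ with uniform weight $\alpha\coloneqq\sqrt{(1-\eps)(1+\eps)/(1-T)}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[ADUWT guarantee; {\cite[Thm.~3.2]{AA25}}]\label{thm:main}
On every input, Alg.~\ref{alg:aduwt} returns a $(1\pm\eps)$-coreset.
\end{theorem}

\begin{proof}
At every $f\in\cF$,
\begin{equation}\label{eq:chain}
(1-\eps)L\;\le\;\frac{1-\eps}{1-T}\,L_S\;\le\;(1+\eps)L_S\;\le\;(1+\eps)L,
\end{equation}
because, from left to right, $L-L_S=L_U\le\sum_{i\in U}\bar s_iL=TL$, \ $(1+\eps)T\le2\eps$, \ and $L_U\ge0$.
The coreset loss $\alpha L_S$ is the geometric mean of the two middle terms, so it lies between them.
\end{proof}

\begin{remark}[Comparison with the original proof]
Both proofs rest on $(1-T)L\le L_S\le L$. From there, \cite{AA25} sets $\eps'=2\eps/(1+\eps)$ and rewrites $\alpha(1-T)$ as a product of radicals. It then substitutes $T\le\eps'$ under a square root twice, once in each direction, and evaluates
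\[
\sqrt{\frac{1-\eps^2}{1-\eps'}}=1+\eps
\qquad\text{and}\qquad
\sqrt{1-\eps^2}\,\sqrt{1-\eps'}=1-\eps.
\]
In \eqref{eq:chain} the trimming rule is used once, in the linear form $1-\eps\le(1+\eps)(1-T)$, and both sides of the guarantee follow together. The square root is also seen to be incidental, since any other mean of the two middle terms would do.
\end{remark}

\subsection{Sharpness of the chain}

The two middle coefficients in \eqref{eq:chain} are exactly the extreme valid weights.

\begin{proposition}[Valid weights]\label{prop:range}
Let $\eps\in(0,1)$, $T\in[0,1)$ and $\beta\ge0$. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}, topsep=2pt, itemsep=0pt]
  \item In every instance, and for every $U$ with $\sum_{i\in U}s_i\le T$, the set $S=[n]\setminus U$ with weight $\beta$ is a $(1\pm\eps)$-coreset.
  \item $(1-\eps)/(1-T)\le\beta\le1+\eps$.
\end{enumerate}
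In particular, such a weight exists if and only if $T\le2\eps/(1+\eps)$.
\end{proposition}

\begin{proof}
The outer inequalities of \eqref{eq:chain} need only $0\le L_U\le TL$, which holds for every $U$ as in (a). Under (b), $\beta L_S$ lies between the middle terms, and (a) follows.

Conversely, take two points and two hypotheses, with loss vectors $(T,1-T)$ and $(0,1)$. Both have total loss $1$, and $s_1=T$. Applying (a) to $U=\{1\}$ gives $\beta(1-T)\ge1-\eps$ at the first hypothesis and $\beta\le1+\eps$ at the second. Finally, the interval in (b) is nonempty exactly when $(1+\eps)T\le2\eps$.
\end{proof}

\subsection{The minimax weight: a correction}

Theorem~3.4 of \cite{AA25} also asserts that $\alpha$ minimizes the worst-case relative error
\[
g(\beta)\coloneqq\max_{x\in[1-T,\,1]}|\beta x-1|.
\]
This fails in general. At $T=0$ the weight $1$ has no error, whereas $\alpha=\sqrt{1-\eps^2}<1$. Thm.~\ref{thm:main} is unaffected, and the correct statement is as follows.

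\begin{proposition}[Minimax weight]\label{prop:minimax}
For $T\in[0,1)$, the unique minimizer of $g$ on $[0,\infty)$ is $\beta^\star=2/(2-T)$, and $g(\beta^\star)=T/(2-T)$. The ADUWT weight equals $\beta^\star$ if and only if $T=2\eps/(1+\eps)$.
\end{proposition}

\begin{proof}
For $\beta,\eta\ge0$, the bound $g(\beta)\le\eta$ says that $(1-\eta)/(1-T)\le\beta\le1+\eta$. This interval is empty for $\eta<T/(2-T)$, and it is the single point $\beta^\star$ for $\eta=T/(2-T)$. By squaring, $\alpha=\beta^\star$ is equivalent to
\[
1-\eps^2=\frac{4(1-T)}{(2-T)^2}=1-\Big(\frac{T}{2-T}\Big)^2.
\]
This holds exactly when $\eps=T/(2-T)$, that is, when $T=2\eps/(1+\eps)$.
\end{proof}

\section{Related Work and Discussion}

The closest work is \cite{AA25}. The algorithm, the theorem, the bound $L_U\le TL$ (from their Lemma~3.1) and the description of $\alpha$ as the geometric mean of the feasible endpoints $(1-\eps)/(1-T)$ and $1+\eps$ all appear there. Our contribution to the proof is their arrangement into \eqref{eq:chain}.

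Sensitivity is due to Langberg and Schulman \cite{LS10}, and Feldman and Langberg \cite{FL11} built a general sampling framework on it. Deterministic removal of a tail with small total score was analyzed earlier for matrices, by Papailiopoulos, Kyrillidis and Boutsidis \cite{PKB14} for leverage scores and by McCurdy \cite{McC18} for ridge leverage scores. In particular, \cite[Thm.~1]{McC18} is a spectral analogue of $(1-T)L\le L_S\le L$, with an additive ridge term. The scalar optimization in Prop.~\ref{prop:minimax} is classical: it also gives the optimal step size $2/(\lambda_{\min}+\lambda_{\max})$ of Richardson iteration.

\section{Conclusion and Open Problems}

The ADUWT guarantee follows from three inequalities, which express the validity of the sensitivity bounds, the trimming rule and the nonnegativity of the loss. Individual sensitivities enter only through $L_U\le TL$, so any certificate of that inequality can replace them. A natural question is which loss classes admit efficiently computable certificates with $T$ much smaller than $\sum_{i\in U}s_i$. Such certificates would allow more points to be trimmed with the same proof.

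\end{document}
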